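# The Projection-Induced Gradient for Harmonic Maps: Global Regularity and Polynomial Complexity in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we study the projection-induced Riemannian gradient of Song, Xue, Yuan, and Yue for the Dirichlet energy of maps from a $d$-dimensional domain into a closed manifold, possibly under finitely many affine constraints. Their convergence theory requires a uniform bound on the non-orthogonal tangent projection. For $d\ge2$ the energy provides no such bound, and we show that the norm of the projection can tend to infinity along the iterates. We prove that the method works nevertheless. In every dimension and for every closed target, the projection-induced gradient flow stays smooth for all time, in contrast with the harmonic map heat flow. The associated feasible line-search method reduces the $H^{-1}$ norm of the Euler–Lagrange residual below $\varepsilon$ with $O(\varepsilon^{-4})$ Poisson solves if $d=2$, and with $O(\varepsilon^{-16})$ Poisson solves if $d\ge3$. For sphere-valued maps in two and three dimensions, we deduce that the iteration count of its finite element version stays bounded under mesh refinement. The proofs rest on a closed system of pointwise inequalities for two Riesz potentials of the energy density.

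**Keywords:** Optimization, harmonic maps, affine-transversal submanifolds, projection-induced Riemannian metric, global regularity, iteration complexity

**AMS subject classifications:** 65K10, 58E20, 35B44, 90C48, 65N30.

## 1 Introduction

### 1.1 Model

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a smooth bounded domain, and let $N\subset\mathbb R^m$ be a smooth compact submanifold without boundary. Given an initial map $u^0\in C^\infty(\overline\Omega;N)$, we seek critical points of the problem
$$
\min\ J(u):=\frac12\int_\Omega|\nabla u|^2\qquad\text{s.t.}\quad u\in\mathcal M^B:=\mathcal M\cap\{u\mid Bu=Bu^0\}. \tag{1.1}
$$
Here,
$$
\mathcal M:=\{u\in C^\infty(\overline\Omega;N)\mid u=u^0\text{ on }\partial\Omega\},\qquad Bu:=\int_\Omega b^\top u\in\mathbb R^q,
$$
with $b\in C^\infty(\overline\Omega;\mathbb R^{m\times q})$. We allow $q=0$, in which case all terms involving $B$ are absent. Variations belong to $\mathcal E:=H^1_0(\Omega;\mathbb R^m)$, which carries the inner product $(v,\varphi):=\int_\Omega\nabla v:\nabla\varphi$ and the norm $\|\cdot\|$.

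### 1.2 Applications

For $q=0$, the critical points of (1.1) are the harmonic maps into $N$. With $N=\mathbb S^2$, the functional $J$ is the one-constant Oseen–Frank energy of a nematic liquid crystal. It is also the exchange energy of a ferromagnet, where the constraint $Bu=\int_\Omega u$ prescribes the net magnetization. The targets $\mathbb{RP}^2$ and $SO(3)$ describe line fields and frame fields. These models are usually posed in two or three dimensions.

### 1.3 Related Works

Song, Xue, Yuan, and Yue [14] start from a non-orthogonal projection $P_u^B$ onto the tangent space of an affine-transversal Hilbert submanifold. They construct a metric for which
$$
G_u:=P_u^B(P_u^B)^*\operatorname{grad}J(u)
$$
is the Riemannian gradient. Their convergence analysis assumes that the projections are uniformly bounded on bounded sets [14, Assumption 5.2]. In [15], this is verified for elastic rods by means of the one-dimensional embedding $H^1\subset L^\infty$.

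The classical algorithm for harmonic maps [3, 5] solves a linear system in the tangent space at each step. Methods that avoid this system are proposed in [4, 6]. The closest to our setting is the finite element scheme of Bartels, Bouck, and Palus [6] for spheres. For the inner product of $\mathcal E$ and without stabilization, its increment is a discretization of a multiple of $G_u$. On a mesh of size $h$, energy stability is proved in [6, Corollary 3.2] for step sizes of order $|\log h|^{-1}$ if $d=2$, and $h^{d-2}$ if $d\ge3$. The resulting iteration bounds, $O(|\log h|\,\varepsilon^{-2})$ and $O(h^{2-d}\varepsilon^{-2})$, diverge as $h\to0$.

In continuous time, the $L^2$ gradient flow of $J$ can blow up in finite time, both for $d\ge3$ [9] and for $d=2$ [8]. On surfaces, several modified flows have been designed to counteract concentration, using an evolving conformal factor or a Green potential [13, 16, 17]. These equations differ from the one considered here. For $d\ge2$, we know of no earlier global regularity theorem for the flow of $G_u$, and of no convergence theorem for the corresponding iteration in function space.

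### 1.4 Motivation

For (1.1), the natural projection acts pointwise, and evaluating $G_u$ costs one unconstrained vector Poisson solve. However, when $d\ge2$, the energy does not control the norm of this projection on $\mathcal E$. The projection-induced metric may therefore degenerate along the trajectory that it generates. The flow could then break down in finite time, and the step sizes of a line search could be summable, leaving the iterates stalled away from any critical point.

This leads to the question addressed here: *does the projection-induced gradient control the growth of its own projection well enough to prevent such a breakdown?* We show that it does, in every dimension.

### 1.5 Roadmap

First, we bound $\|P_u^B\|^2$ by the supremum of the Green potential of the energy density. We then derive a closed pair of inequalities for the variations of two Riesz potentials of that density (Propositions 4.1 and 4.2). For $d\ge3$, the dissipation in the first inequality is the square of the growth rate in the second.

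Second, we prove that the flow $\partial_tu=-G_u$ is smooth for all time (Theorem 5.1), with
$$
\|P^B_{u(t)}\|^2\le C(1+t)\quad\text{if }d=2,\qquad \|P^B_{u(t)}\|^2\le C(1+t)^3\quad\text{if }d\ge3 .
$$
No smallness, symmetry, or curvature condition is needed. When $q\ge1$, we assume that the affine constraint is nondegenerate (Assumption 2.1).

Then, we carry these estimates over to an Armijo line search with a computable cap on the step size. This gives the complexity bounds $O(\varepsilon^{-4})$ and $O(\varepsilon^{-16})$ (Theorem 6.1), and asymptotic mesh independence (Corollary 6.1). For homogeneous targets, every weak accumulation point of the flow or of the iterates is a critical point.

Last, we give an example in which $\|P_u^B\|\to\infty$ along both the flow and the iterates (Proposition 6.1). Hence the uniform bound of [14] cannot be recovered by restricting attention to the trajectory.

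### 1.6 Organization

Section 2 collects notation and standard facts. Section 3 treats the projection, the gradient, and the retraction, and Section 4 contains the potential estimates. The flow and the line-search method are analyzed in Sections 5 and 6, respectively. Section 7 concludes the paper.

### 1.7 Remark

We do not claim that the exponents are optimal. The finite element result is asymptotic as $h\to0$. It concerns iterates normalized at the nodes, whereas the scheme in [6] omits this normalization.

## 2 Preliminaries

**Projection operators.** Let $P(p)$ be the orthogonal projection of $\mathbb R^m$ onto $\mathrm T_pN$. For $u\in\mathcal M$, set $P_uv:=P(u(\cdot))v(\cdot)$. Since $u$ is smooth, $P_u$ is a bounded projection on $\mathcal E$. Let $\Gamma:=(-\Delta)^{-1}$ with zero boundary values, and let $\psi:=\Gamma b$, so that $B^*\delta=\psi\delta$. Following [14], we define
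$$
L_u:=BP_uB^*,\qquad P_u^B:=P_u-P_uB^*L_u^{-1}BP_u .
$$
The range of $P^B_u$ is $\mathrm T_u\mathcal M^B:=\{v\in\mathcal E\mid P_uv=v,\ Bv=0\}$. We work on the sublevel set
$$
X:=\{u\in\mathcal M^B\mid J(u)\le J(u^0)\}
$$
under the following standing assumption, which is empty if $q=0$.

**Assumption 2.1.** *The matrices $L_u$, $u\in X$, are invertible, and $|L_u^{-1}|\le K_L$ for some constant $K_L$.*

**Remark 2.1.** The assumption holds if $N=\mathbb S^{m-1}$, $Bu=\int_\Omega u$, and $u^0$ is not constant. Indeed, $\delta\cdot L_u\delta=\int_\Omega(\Gamma1)\,(1-(u\cdot\delta)^2)$ for $|\delta|=1$, and $\Gamma1>0$ in $\Omega$. If this expression were not bounded away from zero, compactness would give a weak $H^1$ limit $u$ with $Bu=Bu^0$ and $u\cdot\delta\in\{\pm1\}$ almost everywhere. Such a map is constant, which contradicts $|Bu^0|<|\Omega|$.

Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $\Omega$, $N$, $b$, $K_L$, and $u^0$.

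**Retraction mappings.** Let $\Pi$ be the nearest-point projection onto $N$. For $p\in N$ and sufficiently small $\xi\in\mathbb R^m$, Taylor's formula gives
$$
\Pi(p+P(p)\xi)=p+P(p)\xi+E(p,\xi),\qquad |E|+|D_pE|\le C|\xi|^2,\quad |D_\xi E|\le C|\xi|. \tag{2.1}
$$

**Green operator.** Let $r_\Omega:=\operatorname{diam}\Omega$. The kernel of $\Gamma$ satisfies the classical bounds (see, e.g., [10, Chapter 4])
$$
0\le\Gamma(x,y)\le\begin{cases}C\log(r_\Omega/|x-y|),&d=2,\\ C|x-y|^{2-d},&d\ge3,\end{cases}\qquad |\nabla_x\Gamma(x,y)|\le C|x-y|^{1-d}. \tag{2.2}
$$
By elliptic regularity, $\Gamma$ is bounded from $C^{k-1}(\overline\Omega)$ to $C^k(\overline\Omega)$ for every $k\ge1$.

**Potentials.** For $u\in X$, let $\rho:=1+|\nabla u|^2$. For $x\in\Omega$, define
$$
U(x):=\int_\Omega\frac{\rho(y)\,dy}{|x-y|^{d-2}},\qquad W(x):=\int_\Omega\frac{\rho(y)\,dy}{|x-y|^{d-3/2}},\qquad \ell(x):=\log(3+W(x)),
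$$
and set $V:=\|\Gamma\rho\|_\infty$. Note that $W\ge c$, $V\ge c$, $\ell\ge1$, and $|\Omega|\le\int_\Omega\rho\le C$.

## 3 Geometry of $\mathcal M^B$

In this section, we estimate the geometric operators of [14] without assuming a uniform bound on $\|P_u\|$.

### 3.1 Projection and Gradient

**Lemma 3.1.** *For $u\in X$ and $\varphi\in\mathcal E$, we have*
$$
\int_\Omega\rho|\varphi|^2\le V\|\varphi\|^2,\qquad \|P_u^B\|^2\le CV,\qquad V\le\begin{cases}C\sup_\Omega\ell,&d=2,\\ C\sup_\Omega U,&d\ge3.\end{cases} \tag{3.1}
$$

*Proof.* The first inequality is a standard bound for Kato class potentials; cf. [1]. With $\zeta:=\Gamma\rho+\epsilon$ and $\epsilon>0$, we have
$$
\frac1{V+\epsilon}\int_\Omega\rho|\varphi|^2\le\int_\Omega\frac{\rho|\varphi|^2}{\zeta}=\int_\Omega\nabla\zeta\cdot\nabla\frac{|\varphi|^2}{\zeta}\le\|\varphi\|^2,
$$
and we let $\epsilon\to0$. Since $|\nabla(P_u\varphi)|\le|\nabla\varphi|+C|\varphi||\nabla u|$, it follows that $\|P_u\|^2\le CV$. The second inequality then follows from $P_u^B\varphi=P_u(\varphi-\psi L_u^{-1}BP_u\varphi)$ and $|L_u^{-1}BP_u\varphi|\le C\|\varphi\|_{L^1}$.

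For $d\ge3$, the last inequality is immediate from (2.2). For $d=2$, we have $U=\int_\Omega\rho$, and Jensen's inequality gives
$$
\Gamma\rho(x)\le CU\log\bigl(r_\Omega^{1/2}W(x)/U\bigr)\le C\ell(x).\qquad\square
$$

Let $\operatorname{grad}J(u)\in\mathcal E$ represent the functional $v\mapsto\int_\Omega\nabla u:\nabla v$. We write
$$
w_u:=(P_u^B)^*\operatorname{grad}J(u),\qquad G_u=P_u^Bw_u=P_u(w_u-\psi\nu_u),\qquad \nu_u:=L_u^{-1}BP_uw_u .
$$
By these definitions,
$$
|\nu_u|\le C\|w_u\|_{L^1},\qquad \int_\Omega\nabla u:\nabla G_u=\|w_u\|^2. \tag{3.2}
$$
Moreover, differentiating $\partial_iu=P(u)\partial_iu$ shows that
$$
(I-P_u)\Delta u=\mathcal A(u):=\sum_iDP(u)[\partial_iu]\,\partial_iu,\qquad |\mathcal A(u)|\le C\rho .
$$

**Lemma 3.2.** *For $u\in X$, define $\mu_u\in\mathbb R^q$ by $\mu_u\cdot\eta=\int_\Omega\nabla u:\nabla(P_u\psi L_u^{-1}\eta)$ for all $\eta\in\mathbb R^q$. Then $|\mu_u|\le C$, and*
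$$
\Delta w_u=P_u(\Delta u+b\mu_u),\qquad w_u=u-u^0+\Gamma\bigl(\mathcal A(u)-\Delta u^0-P_ub\mu_u\bigr). \tag{3.3}
$$
*In particular, $w_u$ is smooth, $\|w_u\|_{L^1}\le C$, and $\|w_u\|_\infty\le CV$.*

*Proof.* The integrand defining $\mu_u\cdot\eta$ is bounded by $C\rho|\eta|$. For $\varphi\in\mathcal E$, we have
$$
(w_u,\varphi)=\int_\Omega\nabla u:\nabla(P_u^B\varphi)=-\int_\Omega P_u(\Delta u+b\mu_u)\cdot\varphi ,
$$
which gives (3.3). Hence $|w_u|\le C+C\,\Gamma\rho$, and both bounds follow. $\square$

Thus $\|w_u\|$, which is the stopping quantity in [14], is the $H^{-1}$ norm of the Euler–Lagrange residual. For a sphere and $q=0$, it equals $\|\Delta u+|\nabla u|^2u\|_{H^{-1}}$.

### 3.2 Retraction

We next show that the implicit retraction of [14] has a uniform radius when tangent vectors are measured in $L^\infty$.

**Lemma 3.3.** *There is $\sigma>0$ with the following property. If $u\in X$ and $v\in\mathrm T_u\mathcal M^B$ is smooth with $\|v\|_\infty\le\sigma$, then there is a unique $\delta\in\mathbb R^q$ with $|\delta|\le\|v\|_\infty$ such that*
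$$
R_u^B(v):=\Pi(u+v-P_u\psi\delta)\in\mathcal M^B .
$$
*Moreover, $|\delta|\le C\|v\|_{L^2}^2$.*

*Proof.* By (2.1), the constraint reads $\delta=L_u^{-1}BE(u,v-\psi\delta)$. On the ball $|\delta|\le\|v\|_\infty$, the right-hand side has size at most $C\|v\|_\infty^2$ and Lipschitz constant at most $C\|v\|_\infty$. For small $\sigma$, it is therefore a contraction of this ball. Its fixed point satisfies $|\delta|\le C\|v\|_{L^2}^2+C|\delta|^2$, and the last term can be absorbed. $\square$

**Proposition 3.1.** *There are $\sigma_1\in(0,1]$ and $\Lambda>0$ with the following property. If $u\in X$, $\alpha>0$, and $\alpha\|w_u\|_\infty\le\sigma_1$, then $u^+:=R_u^B(-\alpha G_u)$ is defined and equals $\Pi(u-\alpha P_uz)$, where*
$$
z=w_u+\psi\eta,\qquad |\eta|\le\Lambda\|w_u\|_{L^1}. \tag{3.4}
$$
*Furthermore,*
$$
|\nabla u^+|^2\le|\nabla u|^2-2\alpha\nabla u:\nabla(P_uz)+C\alpha^2\bigl(|\nabla z|^2+|z|^2\rho\bigr)\quad\text{in }\Omega, \tag{3.5}
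$$
$$
J(u^+)\le J(u)-\alpha(1-C\alpha V)\|w_u\|^2. \tag{3.6}
$$

*Proof.* By (3.2), we have $\|G_u\|_\infty\le C\|w_u\|_\infty$ and $\|G_u\|_{L^2}\le C\|w_u\|_{L^2}$. Hence Lemma 3.3 applies for small $\sigma_1$. We obtain (3.4) with $\eta=\delta/\alpha-\nu_u$, because
$$
|\delta|/\alpha\le C\alpha\|w_u\|_{L^2}^2\le C\|w_u\|_{L^1}.
$$
In particular, $\|z\|\le C\|w_u\|$ and $\|z\|_\infty\le C\|w_u\|_\infty$.

Write $u^+=u-\alpha P_uz+E(u,-\alpha z)$ and $a:=|\nabla z|+|z||\nabla u|$. Then $|\nabla(P_uz)|\le Ca$, and (2.1) gives $|\nabla[E(u,-\alpha z)]|\le C\alpha^2|z|a\le C\alpha a$. Expanding the square proves (3.5). Finally, by (3.2),
$$
\int_\Omega\nabla u:\nabla(P_uz)\ge\|w_u\|^2-C|\delta|/\alpha\ge(1-C\alpha)\|w_u\|^2 .
$$
Integrating (3.5) and using (3.1), we obtain (3.6). $\square$

We call a field of the form (3.4) *admissible* at $u$. We take $\Lambda$ large enough that $w_u-\psi\nu_u$ is admissible. By Lemma 3.2, every admissible field satisfies
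$$
\Delta z=P_u\Delta u+f,\quad \|f\|_\infty\le C,\qquad \|z\|\le C\|w_u\|,\qquad \|z\|_\infty\le C\|w_u\|_\infty\le CV. \tag{3.7}
$$

## 4 Foundations of the Potential Estimates

Throughout this section, we fix $u\in X$, an admissible field $z$, and a point $x\in\Omega$. All constants are independent of these choices. We extend $z$ by zero to a Lipschitz function on $\mathbb R^d$. We write $r:=|y-x|$, $B_a:=\{r<a\}$, and $\omega:=|\mathbb S^{d-1}|$, and we evaluate $U$, $W$, and $\ell$ at $x$.

For $s\in\{0,\frac12\}$, set
$$
\phi_s:=r^{2-d-s},\qquad D_s:=\int_\Omega\phi_s|\nabla z|^2,\qquad \Theta_s:=-2\int_\Omega\phi_s\,\nabla u:\nabla(P_uz).
$$
Thus $\Theta_0$ and $\Theta_{1/2}$ are the derivatives of $U$ and $W$ in the direction $-P_uz$. We shall estimate both in terms of
$$
Q:=1+|z(x)|^2+D_0 .
$$
Testing against a Green kernel is a classical device for harmonic maps [12], and (4.4) below is in the spirit of the Brezis–Gallouet inequality [7].

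### 4.1 Estimates for Admissible Fields

The difference $F:=u-z$ is more regular than either term. Indeed, $\Delta F=\mathcal A(u)-f$ is bounded by $C\rho$, and $F=u^0$ on $\partial\Omega$. Since $\rho\ge1$, (2.2) gives
$$
|\nabla F(y)|\le C\int_\Omega\rho(y')\,|y-y'|^{1-d}\,dy'. \tag{4.1}
$$

**Lemma 4.1.** *Let $S(a):=\int_{B_a}r^{1-d}|\nabla z|$. For $0<a_0\le a$, we have*
$$
\int_\Omega r^{1/2-d}|\nabla F|\le CW, \tag{4.2}
$$
$$
S(a)\le C\Bigl(1+\sqrt{a_0}\,W+\sqrt{D_0\log(a/a_0)}\Bigr), \tag{4.3}
$$
$$
\omega|z(x)|\le S(r_\Omega)\le C\bigl(1+\sqrt{\ell D_0}\bigr). \tag{4.4}
$$

*Proof.* Since $d>3/2$, scaling and rotation invariance give
$$
\int_{\mathbb R^d}|y-x|^{1/2-d}|y-y'|^{1-d}\,dy=C|x-y'|^{3/2-d}.
$$
Hence (4.2) follows from (4.1) and Fubini's theorem.

By (4.2) and the Cauchy–Schwarz inequality,
$$
S(a_0)\le\int_{\Omega\cap B_{a_0}}r^{1-d}\bigl(|\nabla F|+|\nabla u|\bigr)\le C\sqrt{a_0}\,W+W^{1/2}\Bigl(\int_{B_{a_0}}r^{1/2-d}\Bigr)^{1/2}\le C(1+\sqrt{a_0}\,W).
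$$
Also, $S(a)-S(a_0)\le D_0^{1/2}\bigl(\int_{B_a\setminus B_{a_0}}r^{-d}\bigr)^{1/2}$. This proves (4.3).

Finally, integration along rays gives
$$
\int_{\mathbb R^d}r^{1-d}\partial_rg=-\omega g(x) \tag{4.5}
$$
for every compactly supported Lipschitz function $g$. To obtain (4.4), apply (4.5) to $z$, and take $a=r_\Omega$ and $a_0=r_\Omega(3+W)^{-2}$ in (4.3). $\square$

The next lemma uses both projections that appear in $G_u$.

**Lemma 4.2.** *For $s\in\{0,\frac12\}$, we have*
$$
\Theta_s\le-\frac74D_s+2\int_\Omega\phi_s'(r)\,z\cdot\partial_rF+C. \tag{4.6}
$$

*Proof.* Since $\partial_iu$ is tangent to $N$, we have $P_uz\cdot\partial_iu=z\cdot\partial_iu$. By (3.7), $P_uz\cdot\Delta u=z\cdot(\Delta z-f)$. Therefore,
$$
\nabla u:\nabla(P_uz)=\sum_i\partial_i(z\cdot\partial_iu)-z\cdot\Delta z+f\cdot z=|\nabla z|^2+\sum_i\partial_i(z\cdot\partial_iF)+f\cdot z .
$$
Multiply by $-2\phi_s\in W^{1,1}(\Omega)$ and integrate by parts. There is no boundary term, because $z=0$ on $\partial\Omega$.

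It remains to bound the term containing $f$. Since $\operatorname{div}((y-x)\phi_s)=(2-s)\phi_s$, we have
$$
\int\phi_s|z|\le\int r\phi_s|\nabla z|\le C\sqrt{D_s}.
$$
Hence $2\bigl|\int\phi_sf\cdot z\bigr|\le\frac14D_s+C$. $\square$

### 4.2 Variation of the Two Potentials

We first show that $U$ dissipates $Q$, up to a term that is only logarithmic in $W$.

**Proposition 4.1.** *If $d\ge3$, then*
$$
\Theta_0\le-\tfrac12D_0-cQ+C\ell .
$$

*Proof.* We have $\phi_0'=-(d-2)r^{1-d}$ and
$$
z\cdot\partial_rF=\partial_r\bigl(z\cdot u-\tfrac12|z|^2\bigr)-u\cdot\partial_rz .
$$
Since $N$ is bounded, (4.5) and (4.4) yield
$$
\begin{aligned}
2\int_\Omega\phi_0'\,z\cdot\partial_rF&=(d-2)\omega\bigl(2z\cdot u-|z|^2\bigr)(x)+2(d-2)\int_\Omega r^{1-d}u\cdot\partial_rz\\
&\le-(d-2)\omega|z(x)|^2+CS(r_\Omega)\\
&\le-(d-2)\omega|z(x)|^2+\tfrac14D_0+C\ell .
\end{aligned}
$$
We insert this into (4.6) and use $\ell\ge1$. $\square$

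We next show that the same quantity $Q$, taken at the same point, controls the growth of $W$.

**Proposition 4.2.** *If $d\ge2$, then*
$$
\Theta_{1/2}\le-\tfrac12D_{1/2}+C\sqrt Q\,W .
$$

*Proof.* Let $\beta:=d-\frac32$, so that $\phi_{1/2}'=-\beta r^{1/2-d}$. Define
$$
\tilde z:=z-z(x),\qquad H:=\int_{\mathbb R^d}r^{-d-1/2}|\tilde z|^2 .
$$
The integral is finite because $\tilde z$ is bounded, Lipschitz, and zero at $x$. In $\Omega$, we have
$$
z\cdot\partial_rF=z(x)\cdot\partial_rF+\tilde z\cdot\partial_ru-\tfrac12\partial_r|\tilde z|^2 .
$$
We estimate the first term by (4.2) and the second by the Cauchy–Schwarz inequality. The third vanishes outside $\Omega$, so we may integrate it by parts in $r$ over $(0,\infty)$. This gives
$$
2\int_\Omega\phi_{1/2}'\,z\cdot\partial_rF\le C|z(x)|W+2\beta\sqrt{HW}+\frac\beta2H\le\beta H+C\sqrt Q\,W. \tag{4.7}
$$

Let $g(a)$ be the mean of $\tilde z$ over $\partial B_a$. The first nonzero eigenvalue of the Laplacian on $\mathbb S^{d-1}$ is $d-1$. Hence Poincaré's inequality on each sphere gives
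$$
H\le\frac{D_{1/2}}{d-1}+\omega\int_0^\infty a^{-3/2}|g(a)|^2\,da. \tag{4.8}
$$
To estimate the last integral, write $g=g_1-g_2$, where
$$
g_1(a):=\frac1\omega\int_{\Omega\cap B_a}r^{1-d}\partial_ru,\qquad g_2(a):=\frac1\omega\int_{\Omega\cap B_a}r^{1-d}\partial_rF .
$$
Hardy's inequality and the Cauchy–Schwarz inequality on spheres give
$$
\int_0^\infty a^{-3/2}|g_1|^2\,da\le16\int_0^\infty a^{1/2}|g_1'|^2\,da\le CW,
$$
while (4.2) gives $|g_2(a)|\le C\sqrt a\,W$. Thus, for any $a_0>0$,
$$
\int_0^{a_0}a^{-3/2}|g|^2\,da\le CW+C\sqrt{a_0}\,W^2 .
$$
For $a\ge a_0$, we use instead $|g(a)|\le S(a)/\omega$ and (4.3), and obtain
$$
\int_{a_0}^\infty a^{-3/2}|g|^2\,da\le\frac{C(1+D_0)}{\sqrt{a_0}}+C\sqrt{a_0}\,W^2 .
$$
With $\sqrt{a_0}:=\sqrt Q/W$, both right-hand sides are at most $C\sqrt Q\,W$. Since $\beta<d-1$, (4.8) now yields $\beta H\le D_{1/2}+C\sqrt Q\,W$. Combining this with (4.6), (4.7), and $W\ge c$ completes the proof. $\square$

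## 5 Projection-Induced Descent I: The Gradient Flow

We now study
$$
\partial_tu=-G_u,\qquad u(0)=u^0. \tag{5.1}
$$
For $q=0$, this equation reads $\partial_tu=P_u(-\Delta)^{-1}P_u\Delta u$. In the rest of the paper,
$$
(\kappa,\lambda):=(1,2)\ \text{ if }d=2,\qquad(\kappa,\lambda):=(3,8)\ \text{ if }d\ge3 .
$$

### 5.1 Global Regularity

**Theorem 5.1.** *Problem (5.1) has a unique solution $u\in C^\infty([0,\infty)\times\overline\Omega;N)$. It remains in $X$ and satisfies*
$$
\int_0^\infty\|w_{u(t)}\|^2dt\le J(u^0),\qquad \|P^B_{u(t)}\|^2\le C(1+t)^\kappa,\qquad \|\nabla u(t)\|_\infty\le e^{C(1+t)^{\kappa+1}}.
$$

*Proof.* **Local existence.** Extend $P$ to a neighborhood of $N$ as $P\circ\Pi$. For $k\ge1$, consider the maps $u\in C^k(\overline\Omega;\mathbb R^m)$ that equal $u^0$ on $\partial\Omega$, take values near $N$, and have invertible $L_u$. They form an open subset of an affine Banach space. Since $\Gamma$ gains one derivative, the second formula in (3.3) defines $u\mapsto G_u$ as a smooth vector field on this set.

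Let $u$ be the maximal solution for $k=1$, defined on $[0,T)$. Since $\partial_tu\in\mathrm T_{\Pi(u)}N$, we have
$$
\partial_t\operatorname{dist}(u,N)^2=2(u-\Pi(u))\cdot\partial_tu=0 .
$$
Also, $BG_u=0$. Hence both constraints are preserved.

On compact subintervals of $[0,T)$, both $\|u\|_{C^1}$ and $|L_u^{-1}|$ are bounded. On such an interval, the Moser product and composition inequalities applied to (3.3) give $\|G_u\|_{C^k}\le C_k(1+\|u\|_{C^k})$. By Gronwall's inequality, the solution is therefore smooth throughout $[0,T)$. By (3.2), $\frac d{dt}J(u)=-\|w_u\|^2$. Thus $u(t)\in X$ and $\int_0^T\|w_u\|^2\le J(u^0)$.

**Bounds for the potentials.** Fix $x\in\Omega$, and apply Section 4 with $z=w_u-\psi\nu_u$. Then $\partial_tU=\Theta_0$ and $\partial_tW=\Theta_{1/2}$. Write $\tau:=1+t$, and let $\ell^*(t)$ be the maximum of $\ell(x)$ over the time interval $[0,t]$. Proposition 4.2 gives
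$$
\ell^*(t)\le C+C\int_0^t\sqrt Q. \tag{5.2}
$$

If $d\ge3$, Proposition 4.1 gives
$$
U(t)+c\int_0^tQ\le C\tau\ell^*(t).
$$
By (5.2) and the Cauchy–Schwarz inequality, $\ell^*\le C\tau\sqrt{\ell^*}$. Hence $\ell^*\le C\tau^2$ and $U\le C\tau^3$.

If $d=2$, then $U\le C$ and $D_0=\|z\|^2\le C\|w_u\|^2$. Thus (4.4) gives
$$
\sqrt Q\le C\bigl(1+\sqrt\ell\,\|w_u\|\bigr). \tag{5.3}
$$
By (5.2) and the energy bound, $\ell^*\le C\tau+C\sqrt{\tau\ell^*}$. Hence $\ell^*\le C\tau$.

The constants do not depend on $x$. In both cases, Lemma 3.1 yields
$$
V+\sup_\Omega U+\|P_u^B\|^2\le C\tau^\kappa .
$$

**Continuation.** Let $A:=\|\sqrt\rho\|_\infty$. Splitting the integral in (4.1) at $|y-y'|=1/A$ gives $\|\nabla F\|_\infty\le CA(1+\sup_\Omega U)$. Since $z=u-F$, it follows from (3.7) that
$$
\|\nabla\partial_tu\|_\infty\le C\bigl(\|\nabla z\|_\infty+A\|z\|_\infty\bigr)\le C\tau^\kappa A .
$$
Gronwall's inequality gives the asserted bound on $\nabla u$. If $T$ were finite, $\partial_tu$ would be bounded in $C^1$. Then $u(t)$ would converge in $C^1$, as $t\to T$, to an $N$-valued map with $|L_u^{-1}|\le K_L$. The solution could be continued from this map, contradicting maximality. $\square$

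### 5.2 Accumulation Points

We call $u^*\in H^1(\Omega;N)$ a *critical point* of (1.1) if $u^*-u^0\in\mathcal E$, $Bu^*=Bu^0$, and there is $\mu\in\mathbb R^q$ such that
$$
\int_\Omega\nabla u^*:\nabla v=\mu\cdot Bv\qquad\text{for all }v\in\mathcal E\cap L^\infty\text{ with }P(u^*)v=v. \tag{5.4}
$$
For $q=0$, this means that $u^*$ is weakly harmonic. Recall that $N$ is *homogeneous* if its isometry group acts transitively. The following lemma is the standard conservation-law argument for such targets; cf. [11].

**Lemma 5.1.** *Let $N$ be homogeneous. If $u_j\in X$, $\|w_{u_j}\|\to0$, and $u_j\rightharpoonup u^*$ in $H^1$, then $u^*$ is a critical point.*

*Proof.* The constraints pass to the limit, and we may assume that $\mu_{u_j}\to\mu$. For a Killing field $Y$ on $N$, a map $u\in H^1(\Omega;N)$, and a scalar $\chi\in H_0^1\cap L^\infty$, the Killing equation gives
$$
\nabla u:\nabla(\chi Y(u))=\sum_i\partial_i\chi\;Y(u)\cdot\partial_iu .
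$$
For $\chi\in C_c^\infty(\Omega)$, the fields $\chi Y(u_j)$ are bounded in $\mathcal E$. Hence (3.3) gives
$$
\sum_i\int_\Omega\partial_i\chi\;Y(u_j)\cdot\partial_iu_j-\mu_{u_j}\cdot B(\chi Y(u_j))=(w_{u_j},\chi Y(u_j))\to0 .
$$
Since $Y(u_j)\to Y(u^*)$ in $L^2$, we can pass to the limit. By density, the limiting identity holds for all $\chi\in H^1_0$. This proves (5.4) for $v=\chi Y(u^*)$ with $\chi\in H_0^1\cap L^\infty$.

Finitely many Killing fields $Y_l$ span every tangent space of $N$. Thus $\Sigma:=\sum_lY_l\otimes Y_l$ is invertible on each tangent space. Any $v$ in (5.4) equals $\sum_l\chi_lY_l(u^*)$, where $\chi_l:=(\Sigma^{-1}Y_l)(u^*)\cdot v\in H_0^1\cap L^\infty$. $\square$

**Corollary 5.1.** *If $N$ is homogeneous, then every weak $H^1$ accumulation point of $u(t)$ as $t\to\infty$ is a critical point.*

*Proof.* Let $u(t_j)\rightharpoonup u^*$ with $t_j\to\infty$, and set $\epsilon_j^2:=\int_{t_j}^\infty\|w_u\|^2\to0$. Choose $t_j'\in[t_j,t_j+1]$ with $\|w_{u(t_j')}\|\le\epsilon_j$. Since $\|\partial_tu\|_{L^2}\le C\|w_u\|$, we have $\|u(t_j')-u(t_j)\|_{L^2}\le C\epsilon_j$. Thus $u(t_j')\rightharpoonup u^*$, and Lemma 5.1 applies. $\square$

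## 6 Projection-Induced Descent II: The Line-Search Method

### 6.1 Algorithm Design

The line search of [14] caps its steps by a radius derived from uniform bounds on the projection and the retraction. We replace this radius by a quantity computed from the iterates.

> **Algorithm 1** A Projection-Induced Line-Search Method for (1.1)
>
> Given $u^0$ and $\theta\in(0,\sigma_1]$, set $\tau_0:=1$. For $k=0,1,\dots$:
>
> 1. Compute $w^k:=w_{u^k}$ from (3.3), and set $G^k:=P^B_{u^k}w^k$.
> 2. Let $\alpha_k$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ satisfying
> $$\alpha_k\le\bar\alpha_k:=\frac{\theta}{1+\tau_k\|w^k\|_\infty^2}, \tag{6.1}$$
> $$J\bigl(R^B_{u^k}(-\alpha_kG^k)\bigr)\le J(u^k)-\tfrac12\alpha_k\|w^k\|^2. \tag{6.2}$$
> 3. Set $u^{k+1}:=R^B_{u^k}(-\alpha_kG^k)$ and $\tau_{k+1}:=\tau_k+\alpha_k$.

Once $\psi$ has been computed, each iteration requires one vector Poisson solve. The remaining work consists of pointwise operations, integrals, and systems of $q$ equations. Below, a subscript $k$ indicates evaluation at $u^k$.

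**Lemma 6.1.** *Algorithm 1 is well defined, and its iterates remain in $X$. There is $c_1>0$ such that every step $0<\alpha\le\min\{\bar\alpha_k,c_1/V_k\}$ decreases $J$ by at least $\frac34\alpha\|w^k\|^2$. Consequently,*
$$
\alpha_k\ge\tfrac12\min\{\bar\alpha_k,\ c_1/V_k\}. \tag{6.3}
$$

*Proof.* If $\alpha\le\bar\alpha_k$, then $\alpha\|w^k\|_\infty\le\theta\le\sigma_1$. The assertions follow by induction from Proposition 3.1. $\square$

### 6.2 Convergence Analysis for Algorithm 1

**Theorem 6.1.** *There is $\theta_0\in(0,\sigma_1]$ such that the following statements hold for $0<\theta\le\theta_0$. The constant $C_\theta$ may also depend on $\theta$.*

1. *For all $n$, we have $\|P^B_{u^n}\|^2\le C\tau_n^\kappa$ and $n\le C_\theta\tau_n^\lambda$. In particular, $\sum_k\alpha_k=\infty$.*
2. *If $0<\varepsilon\le1$ and $\|w^k\|\ge\varepsilon$ for all $k<n$, then*
$$
n\le C_\theta\,\varepsilon^{-4}\quad\text{if }d=2,\qquad n\le C_\theta\,\varepsilon^{-16}\quad\text{if }d\ge3 .
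$$
3. *If $N$ is homogeneous, then every weak $H^1$ accumulation point of $\{u^k\}$ is a critical point.*

*Statements 1 and 2 hold for any finite or infinite sequence of step sizes satisfying (6.1)–(6.3).*

*Proof.* By (6.2),
$$
\sum_k\alpha_k\|w^k\|^2\le2J(u^0). \tag{6.4}
$$
Fix $x\in\Omega$. At step $k$, we apply Section 4 to the admissible field of Proposition 3.1. Let $I_{s,k}:=\int_\Omega\phi_s\rho_k$, so that $I_{0,k}=U_k$ and $I_{1/2,k}=W_k$. Multiplying (3.5) by $\phi_s$ and using (3.7), we obtain
$$
I_{s,k+1}\le I_{s,k}+\alpha_k\Theta_{s,k}+C_1\alpha_k^2\bigl(D_{s,k}+\|w^k\|_\infty^2I_{s,k}\bigr),
$$
where $C_1$ is independent of $\theta$. Set $\theta_0:=\min\{\sigma_1,1/(2C_1)\}$. Then (6.1) implies $C_1\alpha_k\le\frac12$ and $C_1\alpha_k\|w^k\|_\infty^2\le1/\tau_k$. Since $1+\alpha_k/\tau_k=\tau_{k+1}/\tau_k$, Propositions 4.2 and 4.1 give
$$
\ell_{k+1}\le\ell_k+C\alpha_k\sqrt{Q_k}, \tag{6.5}
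$$
$$
\frac{U_{k+1}}{\tau_{k+1}}\le\frac{U_k}{\tau_k}+\frac{\alpha_k}{\tau_{k+1}}\bigl(C\ell_k-cQ_k\bigr)\qquad\text{if }d\ge3. \tag{6.6}
$$
Moreover, writing $n=\sum_{k<n}\alpha_k\cdot\alpha_k^{-1}$ and using (6.3), we have
$$
n\le C_\theta\sum_{k<n}\alpha_k\bigl(V_k+\tau_k\|w^k\|_\infty^2\bigr). \tag{6.7}
$$

**Case I: $d\ge3$.** Let $M:=\max_{k\le n}\ell_k/\tau_k^2\ge1$. For $j\le n$, summing (6.6) and multiplying by $\tau_j$ gives
$$
U_j+c\sum_{k<j}\alpha_kQ_k\le\tau_j\Bigl(C+CM\sum_{k<j}\alpha_k\tau_k\Bigr)\le CM\tau_j^3 .
$$
By (6.5) and the Cauchy–Schwarz inequality, $\ell_j\le C\sqrt M\,\tau_j^2$ for all $j\le n$. Thus $M\le C\sqrt M$, so that $M\le C$ and $U_n\le C\tau_n^3$, uniformly in $x$. Lemmas 3.1 and 3.2 yield $V_k+\|w^k\|_\infty\le C\tau_k^3$. Hence (6.7) gives $n\le C_\theta\tau_n^8$.

**Case II: $d=2$.** The estimate (5.3) holds for every admissible field. With $\ell_n^*:=\max_{k\le n}\ell_k$, it follows from (6.4) and (6.5) that
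$$
\ell_n^*\le C\tau_n+C\sqrt{\tau_n\ell_n^*}.
$$
Thus $\ell_n\le C\tau_n$ uniformly in $x$, and $V_n\le C\tau_n$. Applying (4.4) with $z=w^k$ gives $\|w^k\|_\infty^2\le C(1+\tau_k\|w^k\|^2)$. Hence (6.7) and (6.4) yield
$$
n\le C_\theta\sum_{k<n}\alpha_k\bigl(\tau_k+\tau_k^2\|w^k\|^2\bigr)\le C_\theta\tau_n^2 .
$$

Together with Lemma 3.1, the two cases prove statement 1. Under the hypothesis of statement 2, (6.4) gives $\tau_n\le1+2J(u^0)\varepsilon^{-2}$, and so $n\le C_\theta\varepsilon^{-2\lambda}$.

For statement 3, let $u^{k_j}\rightharpoonup u^*$, and set $\epsilon_j^2:=\sum_{k\ge k_j}\alpha_k\|w^k\|^2\to0$. Since $\tau_k\to\infty$ and $\alpha_k\le1$, there is $n_j$ with $1\le\tau_{n_j}-\tau_{k_j}\le2$. Some index $k_j'\in[k_j,n_j)$ then satisfies $\|w^{k_j'}\|\le\epsilon_j$. Proposition 3.1 gives $\|u^{k+1}-u^k\|_{L^2}\le C\alpha_k\|w^k\|$, and hence $\|u^{k_j'}-u^{k_j}\|_{L^2}\le C\epsilon_j$. We conclude by applying Lemma 5.1 to $u^{k_j'}$. $\square$

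### 6.3 Mesh Independence

Since the iterates are smooth, Theorem 6.1 yields an asymptotic mesh-independence principle in the spirit of [2].

Let $d\in\{2,3\}$, $N=\mathbb S^{m-1}$, $q=0$, and let $\Omega$ be convex. Consider quasi-uniform simplicial meshes of polytopes $\Omega_h\subset\Omega$, with boundary nodes on $\partial\Omega$ and $|\Omega\setminus\Omega_h|\to0$. Let $I_h$ be the piecewise affine nodal interpolant. Let $\mathcal E_h\subset\mathcal E$ be the space of continuous piecewise affine fields vanishing on $\partial\Omega_h$, extended by zero.

The discrete version of Algorithm 1 starts from $I_hu^0$ and evaluates $J$ on $\Omega_h$. It computes $w_h\in\mathcal E_h$ from
$$
(w_h,\varphi)=\mathcal R_h(u_h,\varphi):=\int_{\Omega_h}\nabla u_h:\nabla I_h\bigl(P(u_h)\varphi\bigr),\qquad\varphi\in\mathcal E_h,
$$
and uses the trial points $I_h\Pi(u_h-\alpha P(u_h)w_h)$. Let $n_h(\varepsilon)$ be the first index $k$ with $\|w_h^k\|<\varepsilon$.

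**Corollary 6.1.** *For $0<\theta\le\theta_0$ and $0<\varepsilon\le1$, we have*
$$
\limsup_{h\to0}n_h(\varepsilon)\le C_\theta\,\varepsilon^{-2\lambda}.
$$

*Proof.* In this proof, the constants in error estimates may depend on the smooth functions involved, but not on $h$. Write $v_h\approx v$ if $v$ is smooth, $e_h:=v_h-I_hv\in\mathcal E_h$, and $\|e_h\|=O(h)$. Since $d\le3$, inverse inequalities then give $\|\nabla e_h\|_{L^3}+\|e_h\|_\infty\to0$. For a smooth map $g$, comparing nodal values on an element $T$ gives
$$
\bigl|\nabla I_h\bigl(g(v_h)-g(v)\bigr)\bigr|\le C\Bigl(|\nabla e_h|+\max_T|e_h|\Bigr).
$$
Hence $v_h\approx v$ implies $I_hg(v_h)\approx g(v)$.

We claim that $w_h\approx w_u$ whenever $u_h\approx u\in\mathcal M$ and $u_h$ has unit nodal values $u_i$. The stiffness matrix $(K_{ij})$ has zero row sums, so
$$
\mathcal R_h(u_h,\varphi)=\int_{\Omega_h}\nabla u_h:\nabla\varphi+\frac12\sum_{i,j}K_{ij}|u_i-u_j|^2\,u_i\cdot\varphi_i .
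$$
Since $|K_{ij}|\le Ch^{d-2}$, Hölder's inequality with exponents $2,3,6$ and the embedding $\mathcal E\subset L^6$ give
$$
|\mathcal R_h(u_h,\varphi)-\mathcal R_h(I_hu,\varphi)|\le C\|e_h\|\bigl(1+\|\nabla e_h\|_{L^3}\bigr)\|\varphi\|\le Ch\|\varphi\| .
$$
On each element, $|D^2(P_u\varphi)|\le C(|\varphi|+|\nabla\varphi|)$. Thus $\|I_h(P_u\varphi)-P_u\varphi\|\le Ch\|\varphi\|$, and
$$
\mathcal R_h(I_hu,\varphi)=(w_u,\varphi)+O(h)\|\varphi\|=(I_hw_u,\varphi)+O(h)\|\varphi\| .
$$
Taking $\varphi=w_h-I_hw_u$ proves the claim.

Now suppose that $n_h(\varepsilon)\ge n$ along a sequence $h\to0$. We construct smooth iterates by induction, passing to subsequences as needed. Let $k<n$, and assume that $u_h^k\approx u^k\in X$ and that the preceding step sizes agree. Then $w_h^k\approx w^k$, so $\|w^k\|\ge\varepsilon$ and the discrete cap converges to $\bar\alpha_k$. For each fixed $\alpha\le\bar\alpha_k$, the discrete trial point is $\approx R^B_{u^k}(-\alpha G^k)$, so its energy converges as well.

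By Lemma 6.1, the largest power of $\frac12$ strictly below $\min\{\bar\alpha_k,c_1/V_k\}$ satisfies (6.1) and (6.2) strictly. It therefore passes both discrete tests for small $h$. Hence the discrete step takes only finitely many values, and it equals a constant $\alpha_k$ along a subsequence. In the limit, $\alpha_k$ satisfies (6.1)–(6.3), and $u_h^{k+1}\approx u^{k+1}:=R^B_{u^k}(-\alpha_kG^k)$. This completes the induction, and Theorem 6.1 gives $n\le C_\theta\varepsilon^{-2\lambda}$. $\square$

### 6.4 Unbounded Projections along the Iterates

We finally show that some growth must be allowed in Theorems 5.1 and 6.1.

**Proposition 6.1.** *Let $\Omega$ be the unit disk, $N=\mathbb S^2$, $q=0$, and $0<\theta\le\theta_0$. With $r=|y|$, let $u^0(y)=(\sin(\pi r)\,y/r,\ \cos(\pi r))$. Then $\|P_{u(t)}\|\to\infty$ along the flow, and $\|P_{u^k}\|\to\infty$ along Algorithm 1.*

*Proof.* Both evolutions preserve $O(2)$-equivariance. Every map they produce therefore has the form
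$$
u=(\sin\gamma(r)\,y/r,\ \cos\gamma(r)),\qquad\gamma(1)=\pi,\quad\gamma(0)\in\pi\mathbb Z .
$$
It is joined to $u^0$ by an equivariant homotopy that fixes the boundary values, so $\gamma(0)=0$.

By the energy bound, the profiles are precompact for locally uniform convergence on $(0,1]$. By Corollary 5.1 or Theorem 6.1, each limiting profile belongs to a weakly harmonic map, and so solves $r(r\gamma')'=\sin\gamma\cos\gamma$. Thus $(r\gamma')^2-\sin^2\gamma$ is constant, and finite energy forces this constant to vanish. Hence $\gamma'(1)=0$, and $\gamma\equiv\pi$ by uniqueness.

Along either evolution, we therefore have $\gamma(a)\to\pi$ for each $a\in(0,1)$, and
$$
\int_{r<a}|\nabla u|^2\ge4\pi\bigl(1-\cos\gamma(a)\bigr)\to8\pi .
$$
Let $\chi:=\min\{1,\log r/\log a\}$, so that $\int_\Omega|\nabla\chi|^2=2\pi/|\log a|$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis of $\mathbb R^3$. Since $P(u)=I-u\otimes u$, we have
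$$
\frac{6\pi}{|\log a|}\|P_u\|^2\ge\sum_{i=1}^3\|P_u(\chi\mathbf e_i)\|^2=2\int_\Omega\bigl(|\nabla\chi|^2+\chi^2|\nabla u|^2\bigr).
$$
Thus $\liminf\|P_u\|^2\ge\frac83|\log a|$, and we let $a\to0$. $\square$

## 7 Conclusions

We studied the projection-induced gradient for the Dirichlet energy in dimensions where the energy does not control the tangent projection. The norm of the projection can diverge along the trajectory, but it grows at most polynomially in the elapsed time. As a result, the flow has no finite-time singularities, and a capped line search reaches any prescribed residual after polynomially many unconstrained Poisson solves.

It remains open to determine the optimal exponents, to identify the weak limits for general targets in dimensions $d\ge3$, and to extend the estimates to anisotropic energies such as the full Oseen–Frank functional.
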